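# The Exact Scan Length Threshold for Causal Inference with Linearly Preprocessed Outcomes under Geometric Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

In imaging studies, an outcome is computed from $T$ time points on each of $n$ subjects, and its bias does not average out across subjects. The conditions of Wang, Nabi and Risk (2026) for root-$n$ inference on functional connectivity require $T/\sqrt n\to\infty$. We find the shortest sufficient scan, including the leading constant.

We assume bounded inverse probability weights and subject-specific linear regression on a fixed number of nuisance series. Each subject's series is strictly stationary and sub-Gaussian, with uniformly nonsingular covariance and mixing coefficients at most $c_0e^{-\kappa l}$ at lag $l$. For the natural direct effect on a Fisher-transformed residual correlation, the threshold is

$$T_n^*=\frac{\log n\cdot\log_2(\log n)}{2\kappa}.$$

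If $T/T_n^*\to c\in(0,1)$, the minimax error is $n^{-c/2+o(1)}$. If $T/T_n^*\to c>1$, a new derived outcome makes the cross-fitted multiply robust estimator asymptotically equivalent to the one that observes the true outcomes. The threshold is the same under $\alpha$-, $\beta$-, $\phi$- and $\psi$-mixing, and the derived outcome does not require knowledge of $\kappa$.

## 1 Introduction

Many biomedical outcomes are constructed from repeated measurements. In resting-state fMRI, head motion is regressed out of each subject's signals, and the correlation of the residuals is compared across treatment groups. Recruiting more subjects reduces the variance of this comparison but leaves the intra-subject bias unchanged. Valid inference therefore requires longer scans as the cohort grows.

Wang, Nabi and Risk (2026) study this problem for causal mediation, extending the derived outcome framework of Qiu, Sun and Zhou (2023) and Du et al. (2025). Their Assumption 7 requires $T/\sqrt n\to\infty$ even for a parametric nuisance regression. The sufficient condition they quote for their Assumption 6 requires the same. This reflects the $1/T$ bias of the transformed sample correlation. We ask how short the scan can be when the derived outcome may be chosen freely.

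The question is an incidental parameter problem. The closest work is Okui and Yanagi (2019), who estimate averages of smooth functions of unit-specific moments under $\alpha$-mixing when $n/T^2\to0$. They weaken this condition with the jackknife of Dhaene and Jochmans (2015). For likelihood models, Dhaene and Weidner (2023) and Bonhomme, Jochmans and Weidner (2026) develop corrections of arbitrary order. The guarantees for any fixed order require $T$ to grow as a power of $n$. Chernozhukov et al. (2013) obtain exponentially shrinking identified sets in certain nonseparable panel models. None of these results determines the necessary scan length when only a mixing rate is assumed.

We show that, under linear processing and geometric mixing, the smallest achievable worst-case bias is

$$\exp\{-(1+o(1))\,\kappa T/\log_2T\}.$$

The lower bound holds even when there is no artifact. The upper bound is attained with vanishing intra-subject mean squared error, so no first-order precision is lost above the threshold. The binary logarithm has a concrete source. We show that each doubling of the degree of a power of a covariance, through $2,4,8,\dots$, adds $\log n/(2\kappa)$ time points to the threshold. The Fisher transform behaves like a polynomial of degree $(\log n)^{1+o(1)}$.

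The proofs build on several earlier ideas. The lower bound uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999). Its process is inspired by the measures of Shearer (1985), and its analysis uses a ratio induction (Scott and Sokal, 2005) and Boolean cumulants (Speicher and Woroudi, 1997). The estimator combines truncated telescoping sums (Smolyak, 1963) with Cantor-like blocks (Merlevède, Peligrad and Rio, 2009). Our contribution is a process and a rule for choosing gaps whose exponents agree exactly.

Section 2 gives the model and the lower bound. Section 3 constructs the derived outcome, and Section 4 obtains the thresholds. Section 5 discusses limitations. All proofs are in Section A of the Web Supplement.

## 2 Causal Inference with a Finite Scan

We write $\log$ for the natural logarithm, $\|\cdot\|$ for the maximum norm of a vector, $\|\cdot\|_q$ for the $L_q$ norm, and $\mathbb P_n$ for an average over subjects. Positive constants $c,C$ depend only on the fixed model parameters and may change between lines.

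### 2.1 The Hierarchical Model with Linear Processing

Subjects are independent and identically distributed. Each has confounders $\mathbf W$, a binary treatment $A$, a mediator $M$, and a latent law $\mathsf P$. Given these, the series

$$\xi_t=(X_{t1},X_{t2},\mathbf H_t)\in\mathbb R^{2+p},\qquad t\in\mathbb Z,$$

has law $\mathsf P$. It contains the signals of two regions and $p$ nuisance regressors, with $p$ fixed. We observe $(\mathbf W,A,M,\xi_1,\dots,\xi_T)$.

**Definition 1** (Outcome with linear processing). Let $\rho$ be the correlation of the residuals from the population least squares regressions of $X_{t1}$ and $X_{t2}$ on $(1,\mathbf H_t)$, all computed under $\mathsf P$. The outcome is $Y=\operatorname{atanh}\rho$.

This is Example 1 of Wang et al. with linear nuisance regression, as in the 36-parameter pipeline. Let $\pi_A$ be the propensity score and $\pi_M$ the conditional mediator density. Under their identification assumptions, the natural direct effect is

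$$\tau=\mathbb E[(\omega_1-\omega_0)Y],\qquad 
\omega_a=\frac{\mathbb I(A=a)}{\pi_A(a\mid\mathbf W)}\,\frac{\pi_M(M\mid0,\mathbf W)}{\pi_M(M\mid a,\mathbf W)}.$$

We take $\tau$ as the target.

### 2.2 Assumptions and Partial Identification

**Assumption 1** (Overlap). The law of $(\mathbf W,A,M)$ is fixed. Both treatment probabilities are bounded away from zero, and $\pi_M(\cdot\mid0,\mathbf W)\le C\pi_M(\cdot\mid1,\mathbf W)$.

For events $E\in\sigma(\xi_t:t\le0)$ and $F\in\sigma(\xi_t:t\ge l)$ of positive probability, let

$$\alpha(l)=\sup|\mathsf P(E\cap F)-\mathsf P(E)\mathsf P(F)|,\qquad 
\psi(l)=\sup\left|\frac{\mathsf P(E\cap F)}{\mathsf P(E)\mathsf P(F)}-1\right|.$$

**Assumption 2** (Intra-subject regularity). Fix $c_0,\kappa>0$, $B\ge3$ and $0<\lambda\le1/2$. The latent law belongs to the class $\mathcal C$ of strictly stationary laws such that:

(i) $\alpha(l)\le c_0e^{-\kappa l}$ for all $l\ge1$;

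(ii) $\mathbb E_{\mathsf P}\exp(\xi_{tj}^2/B)\le2$ for every coordinate $j$;

(iii) $\operatorname{Cov}_{\mathsf P}(\xi_t)\succeq\lambda I$.

A *model* is any conditional distribution of $\mathsf P\in\mathcal C$ given $(\mathbf W,A,M)$. Let $\Delta(T)$ be the supremum of $|\tau-\tau'|$ over pairs of models that give the same observed data distribution. This uncertainty remains even with infinitely many subjects.

The lower bound uses a process whose distribution on a long window is a polynomial of low degree in its mean.

**Lemma 1.** Let $\nu\ge1$, let $k\ge2$ be an integer, and put

$$\theta_0=\frac{\min(c_0,1)\,e^{-\kappa\nu}}{200\,\nu\log_2k}.$$

For each $\theta\in[0,\theta_0]$ there is a strictly stationary process $\sigma_t\in\{-1,1\}$ with mean $\theta$ and $\psi(l)\le c_0e^{-\kappa l}$ for all $l\ge1$. If $T\le\nu k\log_2k$, every probability of $(\sigma_1,\dots,\sigma_T)$ is a polynomial in $\theta$ of degree less than $k$.

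**Theorem 1** (Limit of identification). Under Assumptions 1 and 2, as $T\to\infty$,

$$\Delta(T)\ge\exp\{-(1+o(1))\,\kappa T/\log_2T\}.$$

The bound persists if $\psi(l)\le c_0e^{-\kappa l}$, the nuisance series is independent of the signals, and each region's signal is marginally an i.i.d. standard normal sequence.

Section A.1 proves both statements. Because the example has no artifact, the bound also applies when the processing function is known or is allowed to be nonlinear.

## 3 Estimation with Optimal Bias

The main task is to estimate a product of expectations from one short, dependent series. Equally spaced observations use the scan inefficiently.

**Example 1** (A fourth power). Let $Z_t$ be a bounded scalar function of $\xi_t$ with mean $\theta$. The product of four equally spaced observations estimates $\theta^4$ with bias $O(e^{-\kappa T/3})$. Instead, set $D_0=\mathbb EZ_0Z_1$ and $D_g=\mathbb EZ_0Z_{g+1}-\mathbb EZ_0Z_g$ for $g\ge1$. Then $D_g=O(e^{-\kappa g})$ and $\theta^2=\sum_gD_g$, so

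$$\theta^4=\sum_{g+g'\le T/2}D_gD_{g'}+O(Te^{-\kappa T/2}).$$

Each retained product needs two windows of combined length at most $T/2+4$. The rest of the scan can separate them, giving total bias $O(T^2e^{-\kappa T/2})$.

We apply this idea recursively. Let $Z_t$ now list the coordinates of $\xi_t$ and their products of degree two, and let $\mu=\mathbb E_{\mathsf P}Z_t$. A *block* is an average of $Z_t$ over $b$ consecutive times. Write $\mathbf z(\mathbf g)=(z_1,\dots,z_k)$ for $k$ successive blocks starting at time 1, where $\mathbf g$ lists the numbers of unused time points between them. Let $\mathbb E_0$ denote expectation when the blocks are replaced by independent copies.

Fix a binary tree of depth $h=\lceil\log_2k\rceil$ with leaves $1,\dots,k$ in order. Each internal node $e$ corresponds to the gap between its two subtrees. Give leaf $i$ a positive integer *rank* $r_i$. Put $r=\sum_ir_i$, and let $r(e)$ be the total rank below $e$. For nonnegative integers $\mathbf j=(j_e)$, let $j(e)$ be their sum over $e$ and its descendants, and let $|\mathbf j|=\sum_ej_e$.

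Given integers $u\ge0$, $s\ge1$ and $J\ge k$, define

$$\mathcal L\Psi=\sum_{|\mathbf j|<J}\sum_{\boldsymbol\epsilon}(-1)^{\sum_e\epsilon_e}\,\Psi\{\mathbf z(\mathbf g)\},\qquad 
g_e=u\,r(e)+s\{j(e)+1-\epsilon_e\}. \tag{1}$$

The inner sum is over $\epsilon_e\in\{0,1\}$ with $\epsilon_e\le j_e$.

**Lemma 2.** Let $\mathsf P\in\mathcal C$, $C_0=\max(1,4c_0)$ and $e^{-\kappa s}\le1/4$.

(i) The sum (1) has at most $8^J$ terms, satisfies $\mathcal L1=1$, and uses only the first $kb+hur+s(hJ+k)$ time points.

(ii) If $\Psi=\prod_i\varphi_i(z_i)$ with $|\varphi_i|\le1$, then
$$|\mathbb E_{\mathsf P}\mathcal L\Psi-\mathbb E_0\Psi|\le(8C_0)^Je^{-\kappa sJ}.$$

(iii) Let $e^{-\kappa u}\le\zeta\le1$ and $I\subseteq\{1,\dots,k\}$. Suppose that $0\le y_i\le1$ and $\mathbb E_{\mathsf P}y_i(z_i)\le\zeta^{r_i}$ for $i\in I$. Then every placement of blocks in (1) satisfies
$$\mathbb E_{\mathsf P}\prod_{i\in I}y_i(z_i)\le(2C_0)^{k-1}\zeta^{\sum_{i\in I}r_i}.$$

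We next expand $Y$ in products of expectations. Let $\Gamma$ be the adjugate of $\operatorname{Cov}_{\mathsf P}(\xi_t)$. Then $U=\Gamma_{11}\Gamma_{22}$ and $V=-\Gamma_{12}$ are polynomials in $\mu$, and $\rho=V/\sqrt U$. Hence

$$Y=\int_0^1\frac{\rho\,dx}{1-x^2\rho^2}=\int_0^1P(\mu)Q_x(\mu)^{-1/2}\,dx,\qquad P=UV,\quad Q_x=U(U-x^2V^2)^2. \tag{2}$$

Assumption 2 places $\mu$ in the compact set where $\|\mu\|\le B$ and the covariance is at least $\lambda I$. On that set, $Q_x\ge Q_{\min}>0$ for all $x\in[0,1]$. Put $a_x(z)=\max\{Q_x(z),Q_{\min}\}^{-1/2}$.

Choose $d$ so that $P$ and $Q_x$ have degree at most $d-2$. Define $\tilde P$ and $\tilde Q_x$ by taking the factors of each monomial from different arguments among $z_1,\dots,z_{d-2}$. Set

$$\Phi_x=a_x(z_d)\tilde P,\qquad \chi_x=1-a_x(z_{d-1})a_x(z_d)\tilde Q_x,\qquad 
\Psi_m=4^{-m}\binom{2m}{m}\int_0^1\Phi_x\otimes\chi_x^{\otimes m}\,dx.$$

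Each factor in the tensor product has its own $d$ arguments, so $\Psi_m$ is a function of $k=d(m+1)$ blocks.

To handle unbounded data, let $\Omega_1=\{\|z\|\le2B\}$ and $\Omega_q=\{(2B)^{q-1}<\|z\|\le(2B)^q\}$ for $q\ge2$. For a rank vector $\mathbf r$ of length $d(m+1)$, with $m\ge0$, put

$$\Psi_{\mathbf r}=\Psi_m\prod_i\mathbb I(z_i\in\Omega_{r_i}).$$

**Definition 2** (Derived outcome). For large $T$, set

$$b=\lfloor\log_2T\rfloor,\quad u=\lceil(\log b)^{1/6}\rceil,\quad 
N=\left\lfloor\frac{(1-2/u)T}{\log_2T}\right\rfloor,\quad r_*=\lfloor N/u^2\rfloor.$$

Let $\mathcal L_{\mathbf r}$ be (1) with ranks $\mathbf r$, $J=k$ and $s=\lceil N/k\rceil$. Define

$$\hat Y=\sum_{\mathbf r:\ r\le r_*}\mathcal L_{\mathbf r}\Psi_{\mathbf r}.$$

**Theorem 2** (Attainment). For large $T$, $\hat Y$ is a function of $\xi_1,\dots,\xi_T$. As $T\to\infty$,

$$\sup_{\mathsf P\in\mathcal C}|\mathbb E_{\mathsf P}\hat Y-Y|\le\exp\{-(1-o(1))\,\kappa T/\log_2T\},\qquad 
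\sup_{\mathsf P\in\mathcal C}\mathbb E_{\mathsf P}(\hat Y-Y)^2\to0.$$

Section A.2 proves Lemma 2 and Theorem 2. The construction processes each subject separately. It uses $p$, $B$ and $\lambda$, but not $n$, $c_0$ or $\kappa$.

## 4 Root-n Inference

Let $R(n,T)=\inf_{\hat\tau}\sup\mathbb E|\hat\tau-\tau|$, with the supremum over all models. In this definition the fixed law of $(\mathbf W,A,M)$ is known. Corollary 1(iii) allows it to be estimated.

**Theorem 3** (Minimax risk). Under Assumptions 1 and 2, for every $\varepsilon\in(0,1)$ there is $T_0$ such that, for all $T\ge T_0$ and $n\ge1$,

$$cn^{-1/2}+e^{-(1+\varepsilon)\kappa T/\log_2T}\le R(n,T)\le Cn^{-1/2}+e^{-(1-\varepsilon)\kappa T/\log_2T}.$$

Moreover, $-\log\Delta(T)\sim\kappa T/\log_2T$.

Let $\hat\tau^{\rm AIPW}$ be the augmented inverse probability weighted estimator of Wang et al., applied to $\hat Y$. Suppose that it is cross-fitted over a fixed number of folds and that its estimated weights $\hat\omega_a$ are uniformly bounded. Let $\hat\tau^{\rm oracle}$ use the same nuisance fits, with $Y$ in place of $\hat Y$.

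**Corollary 1** (Exact threshold). Under Assumptions 1 and 2, let $T_n^*=\log n\,\log_2(\log n)/(2\kappa)$ and $n\to\infty$.

(i) If $T/T_n^*\to c\in(0,\infty)$, then $R(n,T)=n^{-\min(c,1)/2+o(1)}$.

(ii) If $\limsup T/T_n^*<1$, no estimator is root-$n$ consistent uniformly over the models.

(iii) If $\liminf T/T_n^*>1$, then $\hat\tau^{\rm AIPW}-\hat\tau^{\rm oracle}=o_{\mathbb P}(n^{-1/2})$ uniformly over the models.

Thus, above the threshold, $\hat\tau^{\rm AIPW}$ has the efficient influence function of Tchetgen Tchetgen and Shpitser (2012) whenever the oracle estimator does.

The usual mixing coefficients satisfy $\alpha\le\beta\le\phi\le\psi$ (Bradley, 2005). Our lower bounds hold under $\psi$-mixing and our upper bounds under $\alpha$-mixing. All results therefore hold with any of the four coefficients in Assumption 2.

### 4.1 Polynomial Outcomes

The same two lemmas determine the cost of a fixed degree. Suppose that the means and artifacts are known and have been removed, so that $\mathbb E_{\mathsf P}X_{t1}X_{t2}$ is the covariance of interest.

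**Theorem 4** (Cost of the degree). Fix $k\ge2$ and replace $Y$ by $(\mathbb E_{\mathsf P}X_{t1}X_{t2})^k$. Under Assumptions 1 and 2, for every $\varepsilon\in(0,1)$, all sufficiently large $T$ and all $n$,

$$e^{-(1+\varepsilon)\kappa T/\log_2k}\le R(n,T)\le C_{k,\varepsilon}\,n^{-1/2}+e^{-(1-\varepsilon)\kappa T/\lceil\log_2k\rceil}.$$

In particular, if $k$ is a power of two, the root-$n$ threshold is $\log n\,\log_2k/(2\kappa)$.

The bound from equal spacing has $k-1$ in place of $\log_2k$. Section A.3 proves the results of this section.

## 5 Discussion

For linear processing of stationary, geometrically mixing data, the requirement $T\gg\sqrt n$ can be reduced to $T\ge(1+\varepsilon)T_n^*$, and not to $(1-\varepsilon)T_n^*$. The obstruction is a failure of identification, so pooling the subjects' raw data cannot remove it.

The results have three main limitations. First, the upper bound treats one pair of regions and a fixed number of linear regressors. It does not cover the machine learning regressions or the growing number of outcomes considered by Wang et al. Second, the estimator has many terms, and our bounds on the $o(1)$ terms converge very slowly. It establishes what is attainable and is not a recommendation to shorten actual scans. Third, the least favorable process is not jointly Gaussian, and parametric time series models may permit shorter scans. The second-order term of $T_n^*$ and the exact constant in Theorem 4 for other degrees are not determined here.

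# Web Supplement

## A Derivations and Proofs

### A.1 Partial identification

**Proof of Lemma 1.** Put $\Lambda(j)=\nu j\log_2j$ and $L=\nu\log_2k\ge1$. For a nonempty finite $S\subset\mathbb Z$, let $\operatorname{sp}(S)=\max S-\min S$. A *run* of $S$ is a set of successive elements of $S$. Call a run $R$ *crowded* if $|R|\le k$ and $\operatorname{sp}(R)<\Lambda(|R|)$. Singletons are not crowded.

Let $\iota(S)=1$ if $S$ has no crowded run, including when $S$ is empty, and let $\iota(S)=0$ otherwise. We construct a process with

$$\mathbb E\prod_{t\in S}\sigma_t=\theta^{|S|}\iota(S). \tag{3}$$

Its mean is $\theta$. If $T\le\Lambda(k)$, every subset of $\{1,\dots,T\}$ with at least $k$ elements has a crowded run. Probabilities are linear combinations of the moments (3), so the degree claim follows.

*Step 1: decomposition.* Call a crowded run *minimal* if no proper subrun is crowded. Then $\iota(S)=\sum_{\mathcal R}(-1)^{|\mathcal R|}$, where $\mathcal R$ ranges over all families of minimal crowded runs of $S$.

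Say that $\mathcal R$ *covers* $S$ if each pair of successive elements lies in a member of $\mathcal R$. Let $\gamma(S)$ be the same sum restricted to covers, so $\gamma=1$ on singletons. Cutting $S$ at the uncovered pairs gives

$$\iota(S)=\sum\prod_i\gamma(S_i), \tag{4}$$

with the sum over partitions of $S$ into runs $S_1,S_2,\dots$. Inclusion–exclusion over the cuts expresses $\gamma(S)$ as a signed sum of $2^{|S|-1}$ products of values of $\iota$. Thus $|\gamma(S)|\le2^{|S|-1}$.

Suppose that $|S|=q\ge2$ and $\gamma(S)\ne0$, so a cover exists. Any gap between successive elements splits some minimal crowded run, of size $j\le q$, into runs of sizes $j_1,j_2$ that are not crowded. The gap is therefore smaller than

$$\Lambda(j)-\Lambda(j_1)-\Lambda(j_2)=\nu j\,H_2(j_1/j)\le\nu q, \tag{5}$$

where $H_2\le1$ is the binary entropy in bits.

In an inclusion-minimal cover, each successive pair belongs to at most two runs. A crowded run of size $j$ has span less than $Lj\le2L(j-1)$. Hence

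$$\operatorname{sp}(S)\le4L(q-1). \tag{6}$$

Up to translation, the number of such sets is at most $\binom{\lfloor4L(q-1)\rfloor}{q-1}\le(11L)^{q-1}$.

*Step 2: positivity.* For finite $E\subset\mathbb Z$ and signs $x_t$, define

$$F_E=\sum_{S\subseteq E}\iota(S)\theta^{|S|}x_S,\qquad x_S=\prod_{t\in S}x_t,\qquad F_\emptyset=1.$$

Separating the last run in (4) gives, for integer intervals,

$$F_{[a,t]}=F_{[a,t-1]}+\sum_{S\subseteq[a,t]:\ \max S=t}\gamma(S)\theta^{|S|}x_S\,F_{[a,\min S-1]}.$$

We show by induction on the length that $F_{[a,t]}\ge(1-2\theta)F_{[a,t-1]}>0$. Since $\theta\le1/(200L)$, we have $(1-2\theta)^{-4L}\le2$. For a contributing set of size $q$, the induction hypothesis and (6) give

$$F_{[a,\min S-1]}/F_{[a,t-1]}\le(1-2\theta)^{-\operatorname{sp}(S)}\le2^{q-1}.$$

Consequently,

$$\left|F_{[a,t]}/F_{[a,t-1]}-1\right|\le\theta+\theta\sum_{q\ge2}(44L\theta)^{q-1}\le2\theta,$$

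which completes the induction. By reflection, the same bound holds when an interval is extended to the left.

The functions $2^{-|E|}F_E$ on intervals are therefore probability mass functions. They are translation invariant. They are also consistent, because averaging over $x_t$ deletes the terms containing $t$. Kolmogorov's extension theorem gives a stationary process satisfying (3).

*Step 3: mixing.* Let $E=[-a,0]$ and $E'=[l,a]$, with $a\ge l$. By (4),

$$F_{E\cup E'}-F_EF_{E'}=\sum_S\gamma(S)\theta^{|S|}x_S\,F_{[-a,\min S-1]}F_{[\max S+1,a]},$$

where $S\subseteq E\cup E'$ meets both intervals. A contributing set has a gap of at least $l$, so its size $q$ exceeds $l/\nu$ by (5). By (6), each shape has at most $4L(q-1)$ relevant translates. By Step 2, the product of the last two factors, divided by $F_EF_{E'}$, is at most $(1-2\theta)^{-\operatorname{sp}(S)-1}\le2^q$. Therefore

$$\left|\frac{F_{E\cup E'}}{F_EF_{E'}}-1\right|
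\le\sum_{q\ge2,\ q>l/\nu}4L(q-1)(22L)^{q-1}(2\theta)^q
\le\sum_{q\ge2,\ q>l/\nu}(88L\theta)^q\le c_0e^{-\kappa l}.$$

The last step uses $88L\theta\le\frac12\min(c_0,1)e^{-\kappa\nu}$. Summing over sign patterns proves the $\psi$-mixing inequality for cylinder events. Approximation extends it to all past and future events. ∎

**Proof of Theorem 1.** Let $(e_t,\mathbf H_t)$ be i.i.d. standard normal vectors, independent of the process in Lemma 1. Put $X_{t1}=e_t$ and $X_{t2}=e_t\sigma_t$, and call the resulting law $\mathsf P_\theta$.

Each signal is an i.i.d. standard normal sequence, and $\operatorname{Cov}(\xi_t)\succeq(1-\theta)I$. Given $\sigma$, past and future events are independent. Their conditional probabilities are nonnegative functions of the past and future of $\sigma$, respectively, so the $\psi$-mixing bound is inherited. Thus $\mathsf P_\theta\in\mathcal C$, with $Y=\operatorname{atanh}\theta$.

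Let $\Pi_+$ and $\Pi_-$ put mass $2^{1-k}\binom kj$ at $j\theta_0/k$, $0\le j\le k$, for $k-j$ even and odd, respectively. Both are probability measures. For smooth $f$, the mean value theorem for finite differences gives

$$\int f\,d(\Pi_+-\Pi_-)=2^{1-k}(\theta_0/k)^kf^{(k)}(\vartheta)\quad\text{for some }\vartheta\in[0,\theta_0]. \tag{7}$$

Define two models as follows. Control subjects have law $\mathsf P_0$. Treated subjects have law $\mathsf P_\theta$, with $\theta\sim\Pi_\pm$ independently of $(\mathbf W,M)$. If $T\le\nu k\log_2k$, Lemma 1 and (7) show that the observed data distributions coincide. The effects are $\tau_\pm=\int\operatorname{atanh}\theta\,d\Pi_\pm$.

For odd $k$,

$$\operatorname{atanh}^{(k)}(\vartheta)=\tfrac12(k-1)!\{(1-\vartheta)^{-k}+(1+\vartheta)^{-k}\}\ge(k-1)!.$$

Since $k!\ge(k/e)^k$ and $2/k\ge2^{-k}$, we obtain $\tau_+-\tau_-\ge(\theta_0/11)^k$.

Take $\nu=\log_2T$, and let $k\ge3$ be the least odd integer with $\nu k\log_2k\ge T$. Then $k\sim T/(\log_2T)^2$, and

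$$-\log(\tau_+-\tau_-)\le k\{\kappa\nu+O(\log\nu)\}=(1+o(1))\,\kappa T/\log_2T.\qquad∎$$

### A.2 Estimation with optimal bias

We use two standard inequalities (Hall and Heyde, 1980, Theorem A.5 and Corollary A.2). If $F$ and $F'$ depend on a past and a future separated by lag $l$, then

$$|\operatorname{Cov}(F,F')|\le4\alpha(l)\|F\|_\infty\|F'\|_\infty,\qquad 
|\operatorname{Cov}(F,F')|\le8\alpha(l)^{1/2}\|F\|_4\|F'\|_4. \tag{8}$$

In this subsection, $\mathbb E$ means $\mathbb E_{\mathsf P}$.

**Proof of Lemma 2.** (i) There are $\binom{J+k-2}{k-1}\le4^J$ choices of $\mathbf j$ and at most $2^J$ choices of $\boldsymbol\epsilon$. The signs cancel unless $\mathbf j=0$, so $\mathcal L1=1$. Internal nodes occupy $h$ levels, and nodes on one level have disjoint subtrees. Hence $\sum_er(e)\le hr$ and $\sum_ej(e)\le hJ$, which gives the length bound.

(ii) Let $D_{\mathbf j}$ be the expectation of the inner sum in (1), defined for every $\mathbf j$. We prove by induction on the tree that

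$$|D_{\mathbf j}|\le(2C_0)^{k-1}e^{-\kappa s|\mathbf j|},\qquad 
\sum_{\mathbf j}D_{\mathbf j}=\prod_i\mathbb E\varphi_i(z_i). \tag{9}$$

Both statements are immediate for one leaf. Otherwise write $\mathbf j=(\mathbf j',\mathbf j'',j)$ for the two subtrees and the root, and put $v_0=|\mathbf j'|+|\mathbf j''|$.

Let $G(v)$ be the expected signed sum over the $\epsilon_e$ of the two subtrees, with the root gap set to $ur+sv$. The gaps inside a subtree depend only on that subtree's indices. Stationarity and (8), applied to at most $2^{k-2}$ terms, give

$$|G(v)-D_{\mathbf j'}D_{\mathbf j''}|\le2^{k-2}C_0e^{-\kappa sv}.$$

By definition,

$$D_{\mathbf j}=\begin{cases}G(v_0+1),&j=0,\\ G(v_0+j+1)-G(v_0+j),&j\ge1.\end{cases}$$

In the first case, $|D_{\mathbf j}|\le\{(2C_0)^{k-2}+2^{k-2}C_0\}e^{-\kappa sv_0}$. In the second, $|D_{\mathbf j}|\le2^{k-1}C_0e^{-\kappa s(v_0+j)}$. Both imply the bound in (9), and hence absolute convergence. The sum over $j$ telescopes to $D_{\mathbf j'}D_{\mathbf j''}$, which proves the identity in (9).

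At most $2^{v+k-2}$ indices have $|\mathbf j|=v$. The omitted terms therefore total at most

$$(2C_0)^{k-1}2^{k-2}\sum_{v\ge J}(2e^{-\kappa s})^v\le(8C_0)^Je^{-\kappa sJ}.$$

(iii) The claim holds for one leaf. For $k\ge2$, put $r_I=\sum_{i\in I}r_i$. The root gap is at least $ur$, so induction and (8) bound the expectation by

$$(2C_0)^{k-2}\zeta^{r_I}+C_0e^{-\kappa ur}\le(2C_0)^{k-1}\zeta^{r_I}.\qquad∎$$

**Proof of Theorem 2.** All bounds below are uniform over $\mathcal C$ and hold for large $T$.

*Step 1: length.* In every term, $k\le r\le N/u^2$. Thus $s\ge u^2\to\infty$, and Lemma 2 applies. Also $h+1\le\log_2T$ and $sk\le N+k$. The number of time points used is at most

$$kb+hur+(h+1)(N+k)\le N\log_2T\,(1+u^{-1}+2u^{-2})\le T.$$

*Step 2: one block.* By (8), a block $z$ satisfies $\mathbb E\|z-\mu\|^2\le C/b$. Assumption 2(ii) and convexity give $\mathbb E\exp(|z^{(j)}|/B)\le3$ for each coordinate. Since $(2B)^{q-1}/B\ge q^2/2$ for $q\ge2$,

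$$\mathsf P(z\in\Omega_q)\le C\min(b^{-1},e^{-q^2/2})\le Ce^{-q\sqrt{(\log b)/2}},\qquad q\ge2.$$

Put $\delta(z)=\min(1,\|z-\mu\|)$ and $y_q(z)=\delta(z)\mathbb I(z\in\Omega_q)$. Note that $\delta=1$ outside $\Omega_1$. With $\eta=\exp(-\frac12\sqrt{\log b})$, it follows that

$$\mathbb Ey_q(z)\le\eta^q\qquad\text{for all }q\ge1. \tag{10}$$

*Step 3: the series.* Let $\bar a_x=\mathbb Ea_x(z)>0$. Independence gives

$$\mathbb E_0\Phi_x=\bar a_xP(\mu),\qquad \mathbb E_0\chi_x=1-\bar a_x^2Q_x(\mu).$$

The functions $a_x$ are bounded and locally Lipschitz, uniformly in $x$, and $a_x(\mu)=Q_x(\mu)^{-1/2}$. Hence $\sup_x|\mathbb E_0\chi_x|\to0$. The expansion $(1-y)^{-1/2}=\sum_m4^{-m}\binom{2m}my^m$ and (2) now yield

$$\sum_{m\ge0}\mathbb E_0\Psi_m=\int_0^1\frac{\bar a_xP(\mu)}{\{\bar a_x^2Q_x(\mu)\}^{1/2}}\,dx=Y. \tag{11}$$

*Step 4: size of the terms.* Each of the $m+1$ factors of $\Psi_m$ is a sum of boundedly many products of single-block functions, with bounded coefficients. On $\Omega_{r_i}$, each such function is bounded by $C(2B)^{r_i}$. Thus $\Psi_{\mathbf r}$ is an average over $x$ of linear combinations of the products in Lemma 2(ii), with total absolute coefficient at most $C^r$. Since $J=k\le r$ and $sJ\ge N$,

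$$|\mathbb E\mathcal L_{\mathbf r}\Psi_{\mathbf r}-\mathbb E_0\Psi_{\mathbf r}|\le C^re^{-\kappa N}. \tag{12}$$

On $\Omega_{r_1}\times\dots\times\Omega_{r_d}$, we also have

$$|\chi_x|\le C(2B)^{r_1+\dots+r_d}\sum_{i\le d}\delta(z_i).$$

If some $\delta(z_i)=1$, this is the preceding crude bound. Otherwise it follows from local Lipschitz continuity and $\chi_x(\mu,\dots,\mu)=0$. Multiplying these bounds gives

$$|\Psi_{\mathbf r}|\le C^r\sum_I\prod_{i\in I}y_{r_i}(z_i).$$

The sum has $d^m$ terms. Each $I$ consists of one chosen argument from every factor $\chi_x$, together with all arguments of rank at least two. Hence $\sum_{i\in I}r_i\ge m+r-k$.

If $m\ge1$, then $m\ge k/(2d)$, so $m+r-k\ge r/(2d)$. The same holds if $m=0$ and $r>d$. This covers every term except the leading one, which has $m=0$ and all ranks equal to one.

Put $\zeta=\max(\eta,e^{-\kappa u})$, which tends to zero. By (10), Lemma 2(i) and (iii), and $y_q^2\le y_q$, every term with $r>d$ satisfies

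$$\mathbb E_0|\Psi_{\mathbf r}|\le(C\eta^{1/(2d)})^r,\qquad 
\|\mathcal L_{\mathbf r}\Psi_{\mathbf r}\|_2\le(C\zeta^{1/(4d)})^r. \tag{13}$$

*Step 5: bias.* There are at most $2^r$ rank vectors with total $r$. By (11)–(13),

$$|\mathbb E\hat Y-Y|\le C^{r_*}e^{-\kappa N}+(C\eta^{1/(2d)})^{r_*}.$$

The first term is $\exp\{-(1-o(1))\kappa N\}$ because $r_*=o(N)$. The second is at most $e^{-cuN}$ because $\log(1/\eta)\sim u^3/2$ and $r_*\sim N/u^2$. Since $u\to\infty$ and $N\sim T/\log_2T$, the bias bound follows.

*Step 6: mean squared error.* The leading kernel is bounded, and by (2) it equals $Y$ at $(\mu,\dots,\mu)$. It therefore differs from $Y$ by at most $C\sum_{i\le d}\delta(z_i)$. Its operator preserves constants and has at most $8^d$ terms. Together with (13), this gives

$$\|\hat Y-Y\|_2\le Cb^{-1/2}+\sum_{r>d}(2C\zeta^{1/(4d)})^r\to0.\qquad∎$$

### A.3 Root-n inference

Let $\beta_T$ and $v_T$ denote the suprema of the absolute bias and the mean squared error in Theorem 2.

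**Proof of Theorem 3.** The weights $\omega_a$ are bounded, nonnegative and have mean one, and $Y$ is bounded on $\mathcal C$. Thus $\mathbb P_n[(\omega_1-\omega_0)\hat Y]$ has bias at most $2\beta_T$ and variance at most $C/n$. This proves the upper bound on $R$. The expectation of this estimator depends only on the observed data distribution, so $\Delta(T)\le4\beta_T$. Theorems 1 and 2 now give the asymptotic formula for $\Delta(T)$.

The triangle inequality gives $R(n,T)\ge\Delta(T)/2$. For the $n^{-1/2}$ term, use i.i.d. Gaussian series with unit variances and independent nuisance regressors. Give controls correlation zero. Give treated subjects correlation $1/2$ with probability $1/2\pm1/(8\sqrt n)$, and zero otherwise.

The two effects differ by $\operatorname{atanh}(1/2)/(4\sqrt n)$. Even if the correlations are observed, the Kullback–Leibler divergence between the two samples is at most $1/3$. Pinsker's inequality and Le Cam's two-point bound give $R(n,T)\ge cn^{-1/2}$. Averaging the two lower bounds and increasing $T_0$ completes the proof. ∎

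**Proof of Corollary 1.** If $T/T_n^*\to c\in(0,\infty)$, then $\kappa T/\log_2T\sim(c/2)\log n$. Part (i) follows from Theorem 3.

For (ii), $\Delta$ is nonincreasing, so $\sqrt n\,\Delta(T)\to\infty$. Given two observationally equivalent models, any estimator errs by at least half their separation with probability at least $1/2$ in one of them.

For (iii), the augmentation terms cancel:

$$\hat\tau^{\rm AIPW}-\hat\tau^{\rm oracle}=\mathbb P_n[(\hat\omega_1-\hat\omega_0)(\hat Y-Y)].$$

Conditionally on its training data, each fold contributes independent terms with absolute mean at most $C\beta_T$ and second moment at most $Cv_T$. Hence

$$\sqrt n\,\mathbb E|\hat\tau^{\rm AIPW}-\hat\tau^{\rm oracle}|\le C(\sqrt n\,\beta_T+\sqrt{v_T}).$$

Both terms tend to zero by Theorem 2, because $T/\log_2T$ is eventually increasing and $\liminf T/T_n^*>1$. ∎

**Proof of Theorem 4.** For the lower bound, use the two models in the proof of Theorem 1 with $\nu=T/(k\log_2k)$. They give the same observed data distribution. By (7) with $f(\theta)=\theta^k$, their effects differ by

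$$2^{1-k}k!\,(\theta_0/k)^k\ge c_kT^{-k}e^{-\kappa T/\log_2k}.$$

For the upper bound, let $h=\lceil\log_2k\rceil$, and fix $J\ge k$ with $J/(hJ+k)>(1-\varepsilon)/h$. Apply (1) with $b=1$, $u=0$ and $s=\lfloor(T-k)/(hJ+k)\rfloor$. Let $\Psi$ be the product of $X_{t1}X_{t2}$ over the $k$ selected times, with each factor clipped to $[-T^2,T^2]$.

Clipping changes each mean by at most $2Be^{-T^2/B}$. By Lemma 2, $\mathcal L\Psi$ uses at most $T$ time points and has bias at most

$$C_{k,J}\left\{T^{2k}e^{-\kappa TJ/(hJ+k)}+e^{-T^2/B}\right\}.$$

It has at most $8^J$ terms, so Hölder's inequality and Assumption 2(ii) bound its second moment uniformly in $T$. The estimator $\mathbb P_n[(\omega_1-\omega_0)\mathcal L\Psi]$ therefore has the stated risk. ∎
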